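# A fourth-root law for common variational inclusions with $\ell_1$ terms applied to signal recovery with several filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately one point can satisfy $K\ge2$ inclusions $0\in F_ix+\eta_i\partial\|x\|_1$ with $1/L$-cocoercive mappings $F_i$, in the worst case over all dimensions. The error is the largest distance from zero to the right-hand sides. If a common solution of norm at most $D$ exists and $\varepsilon$ is small, then $\Theta(\min\{\sqrt K\varepsilon^{-2},\varepsilon^{-4}\})$ parallel rounds of evaluations are necessary and sufficient for error $\varepsilon LD$. For $K$ LASSO problems, suppose only that some point of norm at most $D$ has error at most $\delta$, where $0<\delta\le LD$. For fixed $K$ and $\delta/(LD)$, the best error that can be guaranteed in polynomial time is
$$\Theta\big(\min\{K^{1/4}(LD\delta)^{1/2},\ (LD)^{3/4}\delta^{1/4}\}\big)$$
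unless $\mathrm P=\mathrm{NP}$. All implied constants are absolute. With suitable parameters and one pruning step, the parallel Tseng method of Suparatulatorn, Cholamjiak, Gibali and Mouktonglang attains this error when $K\le LD/\delta$.

**MSC:** 47H05; 47J25; 65Y05; 68Q17; 90C60

**Keywords:** Common variational inclusion problem; Tseng's splitting algorithm; Lower complexity bound; NP-hardness; Compressed sensing

## 1 Introduction

Let $\mathcal H=\mathbb R^N$ carry the Euclidean inner product and norm. The common variational inclusion problem (CVIP) asks for $x\in\mathcal H$ with
$$0\in(F_i+G_i)x,\qquad i=1,\dots,K,\tag{1.1}$$
where each $F_i$ is monotone and Lipschitz continuous and each $G_i$ is maximal monotone. Building on Tseng [17] and on Gibali and Thong [7], Suparatulatorn et al. [16] proposed the following method, in which $J^G_\gamma=(I+\gamma G)^{-1}$.

> **Algorithm 1** Parallel inertial Tseng type algorithm (PITTA) [16]
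>
> **Step 1.** Put $r_k=u_k+\xi_k(u_k-u_{k-1})$ and, for every $i$,
> $$s_k^i=J^{G_i}_{\gamma_k^i}(r_k-\gamma_k^iF_ir_k),\qquad t_k^i=s_k^i-\gamma_k^i(F_is_k^i-F_ir_k).$$
> **Step 2.** Let $\bar t_k$ be a point $t_k^i$ farthest from $r_k$, and put
> $$u_{k+1}=a_k\varphi(u_k)+(1-a_k-b_k)u_k+b_k\bar t_k.$$
> **Step 3.** Put $\gamma_{k+1}^i=\min\{\gamma_k^i,\ \lambda_i\|r_k-s_k^i\|/\|F_ir_k-F_is_k^i\|\}$, or keep $\gamma_k^i$ if the denominator vanishes.

Assuming that (1.1) has a solution, they proved strong convergence for a contraction $\varphi$ and suitable parameters. They applied the method to the recovery of one signal from $K$ noisy filtered observations, where
$$F_ix=H_i^t(H_ix-b_i),\qquad G_i=\eta_i\partial\|\cdot\|_1 .\tag{1.2}$$

Their theorem gives no rate, and with noisy observations one cannot expect an exact common solution. We ask how far it can be improved in these two respects for the operators $G_i$ in (1.2). We measure the error of a point by
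$$\mathcal E(x)=\max_{1\le i\le K}\operatorname{dist}\big(0,(F_i+G_i)x\big).\tag{1.3}$$
This is a backward error: $x$ solves (1.1) exactly once each $F_i$ is shifted by a constant vector of norm at most $\mathcal E(x)$. For $K=1$ it is called the tangent residual [3].

For one cocoercive inclusion, Halpern's iteration gives error $O(1/n)$ after $n$ steps, and this order is optimal; see Diakonikolas [4] and Park and Ryu [14]. Zhou [19] studied the optimal complexity of finding a zero of a finite sum, but a small residual of the sum is a weaker requirement than (1.3). On the computational side, Natarajan [13] proved that sparse approximation is NP-hard, and Foster et al. [5] proved inapproximability results. Recently, Lin et al. [12] obtained a barrier in terms of the condition number, under a small-set expansion hypothesis. These results impose a sparsity constraint, whereas each problem in (1.2) is convex. We know of no published matching bounds for (1.3) with $K\ge2$.

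Our results are governed by the function
$$\Psi(K,n)=\frac{\min\{K,n\}^{1/4}}{\sqrt n}.$$
Suppose that the $F_i$ are $1/L$-cocoercive, that $G_i=\eta_i\partial\|\cdot\|_1$, and that $\mathcal E(u)\le LD/n$ for some $u$ with $\|u\|\le D$.

* Error $12LD\,\Psi(K,n)$ is attainable in $2n$ parallel rounds (Theorem 3.3). For (1.2) it is attainable in time polynomial in $n$ and the input length (Theorem 4.1).
* For $K\ge2$ and large dimension, no method with $n$ rounds guarantees error $LD\,\Psi(K,n)/18$, even if an exact common solution of norm at most $D$ exists (Theorem 3.5).
* For (1.2) with fixed $K\ge2$ and $n$, no polynomial-time algorithm guarantees error $LD\,\Psi(K,n)/160$ unless $\mathrm P=\mathrm{NP}$ (Theorem 4.3).
* PITTA with suitable parameters, followed by one pruning step, attains error $17LDK^{1/4}/\sqrt n$ (Theorem 3.4).

The displacement $\|\bar t_k-r_k\|$ can be made small at a cost independent of $K$. Each $s_k^i$ then nearly solves its own inclusion, but these $K$ points may have different supports. The factor $\min\{K,n\}^{1/4}$ is the cost of choosing one support for all of them.

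Section 2 collects the tools. Section 3 determines the number of parallel rounds, Sect. 4 treats signal recovery, and Sect. 5 discusses the scope of the results.

## 2 Preliminaries

From now on $G_i=\eta_i\partial\|\cdot\|_1$ with $\eta_i>0$. Thus $w\in G_ix$ if and only if $\|w\|_\infty\le\eta_i$ and $w_j=\eta_i\operatorname{sign}x_j$ whenever $x_j\ne0$. For such $w$,
$$\langle w,x\rangle=\eta_i\|x\|_1,\qquad \langle w,y\rangle\le\eta_i\|y\|_1\quad(y\in\mathcal H).\tag{2.1}$$
We write $P_C$ for the projection onto a closed convex set $C$, $\mathbf 1$ for the all-ones vector, and $[q]=\{1,\dots,q\}$.

**Definition 2.1** A mapping $F$ is $1/L$-cocoercive if $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2/L$ for all $x,y$.

Such a mapping is monotone and $L$-Lipschitz, and $I-F/L$ is nonexpansive. If $Q$ is nonexpansive, then $I-Q$ is $1/2$-cocoercive. The mappings in (1.2) are $1/L$-cocoercive when $\|H_i\|^2\le L$.

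Replacing $F_i$ by $F_i(D\,\cdot)/(LD)$ and $\eta_i$ by $\eta_i/(LD)$ reduces the problem to $L=D=1$ and divides the error by $LD$. We may therefore choose the values of $L$ and $D$ freely in the proofs.

**Definition 2.2** An *$n$-round method of width $\nu$* is given $N,K,L,D$ and the $\eta_i$. In each of $n$ rounds it chooses at most $\nu$ points and receives the values of all the $F_i$ at these points. It then returns a point. It may use randomness and unlimited computation.

One iteration of PITTA uses two rounds of width $K$.

**Lemma 2.3** ([11]) *A nonexpansive mapping from a subset of $\mathbb R^N$ into $\mathbb R^N$ has a nonexpansive extension to $\mathbb R^N$.*

**Lemma 2.4** (Berry–Esseen; see [15]) *Let $X_1,\dots,X_R$ be independent and centered, with $|X_a|\le B$ and total variance $s^2>0$. The distribution function of their sum differs from that of $\mathcal N(0,s^2)$ by at most $B/s$.*

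A *label cover instance* consists of a regular graph $(W,E)$ and a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $A:W\to[R]$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(A(v))=\pi_{ev'}(A(v'))$. The next result is due to Guruswami et al. [9], following Khot [10].

**Lemma 2.5** ([2, Theorem 2.1]) *For every $\epsilon_0>0$ there is an integer $t$ such that, for every $\epsilon_1>0$ and suitable constants $R,R'$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than an $\epsilon_0$-fraction. This holds for instances with the following properties:*

(i) *every $\pi_{ev}$ is at most $t$-to-one;*

(ii) *for every $v$ and labels $a\ne a'$, at most an $\epsilon_1$-fraction of the edges $e$ at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$;*

(iii) *every set of at least $|W|/10$ vertices induces at least $|E|/200$ edges.*

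## 3 Main results

Fix an integer $n\ge1$. We use two assumptions.

**Assumption 1** Each $F_i:\mathcal H\to\mathcal H$ is $1/L$-cocoercive.

**Assumption 2** There is $u\in\mathcal H$ with $\|u\|\le D$ and $\mathcal E(u)\le LD/n$.

An exact common solution of norm at most $D$ satisfies Assumption 2 for every $n$. We fix $w_i^*\in G_iu$ with $\|F_iu+w_i^*\|\le LD/n$.

The following algorithm and the two lemmas after it are stated for $L=D=1$. The variables $p_j^\pm$ relax the indicators of $\pm x_j>0$, as in the perspective relaxation of mixed-integer programming [6].

> **Algorithm 2** Parallel pruning algorithm
>
> **Step 1.** For each $i$, start from $x_1^i=0$ and compute, for $k=1,\dots,n$,
> $$x_{k+1}^i=J_1^{G_i}(x_k^i-F_ix_k^i),\qquad w_k^i=x_k^i-F_ix_k^i-x_{k+1}^i.$$
> Put $w_i=\frac1n\sum_kw_k^i$ and $\phi_i(x)=\eta_i\|x\|_1-\langle w_i,x\rangle$.
>
> **Step 2.** Let $C$ be the set of $x$ for which there are $p^+,p^-,h\in[0,2]^N$ such that, for all $i$ and $j$,
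> $$\begin{gathered}-\sqrt{p_j^-h_j}\le x_j\le\sqrt{p_j^+h_j},\qquad \sum_jh_j\le2,\qquad \phi_i(x)\le\frac4n,\\ \sum_j\big[(\eta_i-w_{ij})^2p_j^++(\eta_i+w_{ij})^2p_j^-\big]\le\frac8n.\end{gathered}\tag{3.1}$$
> Start from $x_1=0$. For $k=1,\dots,n$, let $v_k$ be a longest vector among the $F_ix_k+w_i$, and put $x_{k+1}=P_C(x_k-v_k/2)$. Let $x$ be an iterate $x_k$ with the smallest $\|v_k\|$.
>
> **Step 3.** Choose $p^\pm,h$ for $x$ as in (3.1). For $x_j\ne0$ put $a_{ij}=\eta_i-w_{ij}\operatorname{sign}x_j$ and $p_j=p_j^{\operatorname{sign}x_j}$. Return the point $\hat x$ obtained by setting $x_j$ to zero whenever
> $$\sqrt K\,|x_j|<\max_ia_{ij}\quad(\text{if }K\le n),\qquad p_j<2/\sqrt n\quad(\text{if }K>n).$$

Since $\sqrt{ph}$ is concave in $(p,h)$, the set $C$ is compact and convex. It contains $0$, and its points have norm at most $2$.

**Lemma 3.1** *Under Assumptions 1 and 2 we have, for all $i$,*
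$$\|w_i\|_\infty\le\eta_i,\qquad \|w_i-w_i^*\|^2+2\phi_i(u)\le\frac4n .\tag{3.2}$$
*Consequently $\phi_i\ge0$, $\|F_iu+w_i\|\le3/\sqrt n$, and $u\in C$.*

*Proof* We have $w_k^i\in G_ix_{k+1}^i$, which gives the first inequality. Put $d_k=\|x_k^i-u\|$. The vector
$$(x_{k+1}^i-u)+(w_k^i-w_i^*)=(I-F_i)x_k^i-(I-F_i)u-(F_iu+w_i^*)$$
has norm at most $d_k+1/n$. By (2.1),
$$\langle x_{k+1}^i-u,w_k^i-w_i^*\rangle\ge\eta_i\|u\|_1-\langle w_k^i,u\rangle\ge0.$$
Therefore
$$d_{k+1}^2+\|w_k^i-w_i^*\|^2+2\big(\eta_i\|u\|_1-\langle w_k^i,u\rangle\big)\le(d_k+1/n)^2.$$
In particular $d_k\le1+(k-1)/n$, so $\sum_{k=1}^n[(d_k+1/n)^2-d_k^2]\le3$. Summing over $k$ and using convexity proves (3.2).

It follows that $\|F_iu+w_i\|\le1/n+2/\sqrt n\le3/\sqrt n$. Finally, take $h_j=u_j^2$ and let $p_j^\pm$ be the indicator of $\pm u_j>0$. Then $\sum_jh_j\le1$ and $\phi_i(u)\le2/n$, and the last sum in (3.1) equals $\operatorname{dist}(w_i,G_iu)^2\le4/n$. Hence $u\in C$. □

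**Lemma 3.2** *For every $x\in C$, Step 3 gives a point $\hat x$ such that*
$$\|\hat x-x\|\le2\Psi(K,n),\qquad \operatorname{dist}(w_i,G_i\hat x)\le2\Psi(K,n)\quad\text{for all }i.$$

*Proof* Since $\|w_i\|_\infty\le\eta_i$, we have $a_{ij}\ge0$ and
$$\phi_i(x)=\sum_{x_j\ne0}a_{ij}|x_j|,\qquad \operatorname{dist}(w_i,G_i\hat x)^2=\sum_{\hat x_j\ne0}a_{ij}^2 .$$

*Case a.* Let $K\le n$. A deleted coordinate satisfies $x_j^2\le K^{-1/2}\sum_ia_{ij}|x_j|$. A retained coordinate satisfies $a_{ij}^2\le\sqrt K\,a_{ij}|x_j|$ for every $i$. Summing over $j$ bounds both squared distances by $4\sqrt K/n$.

*Case b.* Let $K>n$. A deleted coordinate satisfies $x_j^2\le2h_j/\sqrt n$. A retained coordinate satisfies $a_{ij}^2\le\frac12\sqrt n\,a_{ij}^2p_j$. By (3.1), both squared distances are at most $4/\sqrt n$. □

**Theorem 3.3** *Under Assumptions 1 and 2, Algorithm 2, applied after rescaling, uses $2n$ rounds of width $K$ and returns $\hat x$ with $\mathcal E(\hat x)\le12LD\,\Psi(K,n)$.*

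*Proof* Let $L=D=1$. For $y\in C$, (2.1) gives
$$\langle w_i-w_i^*,y-u\rangle\ge\phi_i(u)-\phi_i(y)\ge-4/n.$$
Also $\langle F_iu+w_i^*,y-u\rangle\ge-3/n$, because $\|y-u\|\le3$. By cocoercivity,
$$\langle F_iy+w_i,y-u\rangle\ge\|F_iy-F_iu\|^2-7/n .$$
Suppose that $\|v_k\|=\varrho/\sqrt n$ with $\varrho\ge8$. Lemma 3.1 then yields
$$\begin{aligned}\|x_k-u\|^2-\|x_{k+1}-u\|^2&\ge\langle v_k,x_k-u\rangle-\tfrac14\|v_k\|^2\\&\ge\frac{(\varrho-3)^2-7-\varrho^2/4}{n}\ge\frac2n .\end{aligned}$$
This cannot hold for all $k\le n$, since $\|x_1-u\|\le1$. Thus the point selected in Step 2 satisfies
$$\|F_ix+w_i\|\le8/\sqrt n\quad\text{for all }i.\tag{3.3}$$
By Lemma 3.2,
$$\begin{aligned}\operatorname{dist}(0,(F_i+G_i)\hat x)&\le\|F_i\hat x-F_ix\|+\|F_ix+w_i\|+\operatorname{dist}(w_i,G_i\hat x)\\&\le12\Psi(K,n).\qquad\square\end{aligned}$$

When $K\le n$, PITTA reaches the same order of accuracy if we intersect the supports of its $K$ candidates. Intersecting LASSO supports was used for model selection by Bach [1]. Cocoercivity is not needed here.

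**Theorem 3.4** *Let the $F_i$ be monotone and $L$-Lipschitz, and let Assumption 2 hold. Run PITTA with*
$$u_0=u_1=0,\quad\xi_k=0,\quad\varphi=0,\quad a_k=\frac1{k+1},\quad b_k=\frac{1-a_k}2,\quad\lambda_i=\frac12,\quad\gamma_1^i=\frac1{2L\sqrt K}.$$
*Choose $k\le2n\sqrt K+1$ minimizing $\|\bar t_k-u_k\|$. Put $\hat x_j=(u_k)_j$ if $(u_k)_j(s_k^i)_j>0$ for all $i$, and $\hat x_j=0$ otherwise. Then $\mathcal E(\hat x)\le17LDK^{1/4}/\sqrt n$.*

*Proof* Let $L=D=1$, $\gamma=1/(2\sqrt K)$ and $\kappa=\gamma/n$. All step sizes remain equal to $\gamma$, because $\gamma\le1/2$.

**Claim 1** *The selected index satisfies $\|\bar t_k-u_k\|\le4\sqrt\kappa$.*

For any $k$ and $i$, put $e=u_k-s_k^i$ and $v=u_k-t_k^i$. Then $v/\gamma\in(F_i+G_i)s_k^i$ and $\|v-e\|\le\|e\|/2$. Hence
$$\|e\|\le2\|v\|,\qquad\langle v,e\rangle\ge\tfrac12\|v\|^2+\tfrac38\|e\|^2.\tag{3.4}$$
Monotonicity gives $\langle v,s_k^i-u\rangle\ge-\kappa\|s_k^i-u\|$. Put $\Xi_k=\|u_k-u\|^2$. If $\Xi_k\le1$ and $\|v\|^2\ge16\kappa$, then
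$$\|u_k-v/2-u\|^2\le\Xi_k-\tfrac14\|v\|^2-\tfrac38\|e\|^2+\kappa(1+\|e\|)\le\Xi_k-2\kappa,$$
where we used $\kappa\|e\|-\frac38\|e\|^2\le\frac23\kappa^2\le\kappa$. For the farthest candidate, convexity now gives
$$(k+1)\Xi_{k+1}\le1+k(\Xi_k-2\kappa).$$
By induction, $\Xi_{k+1}\le1-k\kappa$ as long as every displacement so far is at least $4\sqrt\kappa$. This is impossible for $k=\lfloor1/\kappa\rfloor+1$, which proves the claim.

**Claim 2** *We have $\mathcal E(\hat x)\le6\sqrt K\,\|\bar t_k-u_k\|$.*

Each deleted coordinate satisfies $|(u_k)_j|\le|(u_k-s_k^i)_j|$ for some $i$. By (3.4), $\|\hat x-u_k\|\le2\sqrt K\|\bar t_k-u_k\|$. Comparing signs shows that $G_is_k^i\subset G_i\hat x$. Hence $(u_k-s_k^i)/\gamma\in F_iu_k+G_i\hat x$, and this vector has norm at most $4\sqrt K\|\bar t_k-u_k\|$. Lipschitz continuity proves the claim.

The two claims give $\mathcal E(\hat x)\le24\sqrt{K\kappa}<17K^{1/4}/\sqrt n$. □

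We turn to lower bounds. For $K\ge2$ put $\ell=\lfloor\sqrt{\min\{K-1,n\}}\rfloor$. Then
$$\ell\ge1,\qquad\ell^2+1\le K,\qquad\ell^2\le n,\qquad\min\{K,n\}\le4\ell^2.\tag{3.5}$$
Both constructions below use mappings $F_0,F_1,\dots,F_{\ell^2}$, completed to a family of size $K$ by copies of $F_0$. There are $\ell^2$ distinguished blocks of coordinates, with indicator vectors $\chi_1,\dots,\chi_{\ell^2}$. Inclusion $i$ penalizes keeping coordinates of block $i$, while inclusion $0$ penalizes deleting coordinates of any block.

In the next proof, a shift delays the discovery of the solution. Shifts and randomly hidden chains are standard in lower bounds [14, 18], and a thresholded shift with a radial projection appears in [20].

**Theorem 3.5** *Let $K\ge2$, $n,\nu\ge1$ and $L,D>0$. There are $N$ and $\eta>0$ such that, for every $n$-round method of width $\nu$, some problem (1.1) with all $\eta_i=\eta$ has the following properties. It satisfies Assumption 1, it has an exact solution of norm at most $D$, and with probability at least $9/10$ the output satisfies*
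$$\mathcal E(\hat x)>\tfrac1{18}LD\,\Psi(K,n).$$

*Proof* We take $L=2$ and $D=\sqrt{19n}$. Choose an integer $m$ such that
$$d:=\ell m\ge10(n\nu+1)\big(9(n+1)^3+1\big),$$
and put $\eta=m^{-1/2}$ and $\tau=1/(n+1)$. Write $x=(y,z)$, where $y$ consists of $\ell^2$ blocks of length $d$, and $z=(z_1,\dots,z_{n+1})\in(\mathbb R^d)^{n+1}$.

Divide each block of $y$ into $m$ groups of $\ell$ coordinates. Let $y^*$ have one entry $\eta$ in each group, at a uniformly random position, and zeros elsewhere. Let $e_1,\dots,e_{n+1}$ be uniformly random standard basis vectors of $\mathbb R^d$. All these choices are independent. The mean of $y^*$ is $\bar y=(\eta/\ell)\mathbf 1$.

Let $\Pi$ project $\mathbb R^d$ onto the ball of radius $3$ about the origin. Define
$$(Tz)_1=3e_1,\qquad(Tz)_{t+1}=\max\{\langle\Pi z_t,e_t\rangle-\tau,0\}\,e_{t+1}\quad(1\le t\le n).$$
This mapping fixes the point $z^*$ with $z_t^*=(3-(t-1)\tau)e_t$, and
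$$\|Tz-Tz'\|^2\le\|z-z'\|^2-\|z_{n+1}-z'_{n+1}\|^2.\tag{3.6}$$
Put $u=(y^*,z^*)$. Then $u\ge0$ and $\|u\|^2\le\ell^2+9(n+1)\le D^2$. The point $u$ lies outside the set
$$\Omega=\big\{(y,z):\ \langle\Pi z_{n+1},e_{n+1}\rangle\le\tau,\ \ \langle y-\bar y,y^*-\bar y\rangle\le\|y-\bar y\|\big\}.$$
On $\Omega$ define
$$Q_0(y,z)=(\bar y,Tz),\qquad Q_i(y,z)=(y^+-\eta\chi_i,Tz)\quad(1\le i\le\ell^2),\tag{3.7}$$
where $y^+$ is the coordinatewise positive part. At $u$ define
$$Q_0u=u,\qquad Q_iu=(y^*+y^{*i}-\eta\chi_i,\ z^*),$$
where $y^{*i}$ equals $y^*$ on block $i$ and zero elsewhere.

**Claim 1** *Each $Q_i$ is nonexpansive on $\Omega\cup\{u\}$.*

This is clear on $\Omega$, so let us compare $(y,z)\in\Omega$ with $u$. We have
$$\|z_{n+1}-z^*_{n+1}\|\ge\|\Pi z_{n+1}-z^*_{n+1}\|\ge3-n\tau-\tau=2.$$
By (3.6), the squared distance between the $z$-parts decreases by at least $4$. It suffices to show that the squared distance between the $y$-parts increases by at most $4$. For $Q_0$,
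$$\|\bar y-y^*\|^2-\|y-y^*\|^2=2\langle y-\bar y,y^*-\bar y\rangle-\|y-\bar y\|^2\le1.$$
For $i\ge1$ we have $\|y^{*i}\|^2=\langle y^*,y^{*i}\rangle=1$, so
$$\|y^+-y^*-y^{*i}\|^2=\|y^+-y^*\|^2-2\langle y^+,y^{*i}\rangle+3\le\|y-y^*\|^2+3.$$
This proves the claim.

For each of the finitely many outcomes of the random choices, extend the $Q_i$ by Lemma 2.3 and put
$$F_ix=x-Q_ix-\eta\mathbf 1.$$
These mappings are $1/2$-cocoercive. Every entry of $-F_iu$ is $0$ or $\eta$, and it is $\eta$ on the support of $u$. Thus $u$ solves (1.1).

**Claim 2** *Every $x=(y,z)\in\Omega$ has $\mathcal E(x)>LD\,\Psi(K,n)/18$.*

Let $r^i$ be the shortest vector in $(F_i+G_i)x$, and let $j$ belong to block $i$. If $y_j\le0$, then $r_j^0\le y_j-\eta/\ell\le-\eta/\ell$. If $y_j>0$, then $(F_ix)_j=0$ and $r_j^i=\eta$. In both cases $\ell^2(r_j^0)^2+(r_j^i)^2\ge\eta^2$. Summing over the $\ell^2d$ coordinates of $y$ gives
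$$2\ell^2\mathcal E(x)^2\ge\ell^2d\eta^2=\ell^3.$$
By (3.5), $\mathcal E(x)\ge\frac12\min\{K,n\}^{1/4}$. The claim follows because $LD<9\sqrt n$.

**Claim 3** *The output lies in $\Omega$ with probability at least $9/10$ over the problem and the randomness of the method.*

Consider an auxiliary run with the same internal randomness. In round $k$, answer every query by the formulas (3.7), with blocks $k+1,\dots,n+1$ of $Tz$ replaced by zero. Regard the output as a point of round $n+1$. In this run, the points of round $k$ are independent of $(y^*,e_k,\dots,e_{n+1})$.

A vector of norm at most $3$ has at most $9/\tau^2$ entries exceeding $\tau$. Hence, for a point of round $k$ and any $t\ge k$,
$$\Pr\big(\langle\Pi z_t,e_t\rangle>\tau\big)\le9(n+1)^2/d.$$
For fixed $y$, independence of the groups gives
$$\mathbb E\langle y-\bar y,y^*-\bar y\rangle^2\le\frac{\eta^2}{\ell}\|y-\bar y\|^2=\frac{\|y-\bar y\|^2}d.$$
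So the second inequality defining $\Omega$ fails with probability at most $1/d$.

There are at most $n\nu+1$ points. By the choice of $d$, with probability at least $9/10$ none of these exceptional events occurs. In that case every point belongs to $\Omega$, and the blocks that were replaced by zero were already zero. The auxiliary run then coincides with the true run, which proves the claim.

Averaging over the random choices gives one problem with the required properties. □

**Corollary 3.6** *Let $K\ge2$, $\nu\ge K$ and $0<\varepsilon\le1/18$. Consider problems in all dimensions that satisfy Assumption 1 and have a solution of norm at most $D$. The least number of rounds of width $\nu$ that guarantees $\mathcal E(\hat x)\le\varepsilon LD$ with probability at least $1/2$ is $\Theta(\min\{\sqrt K\varepsilon^{-2},\varepsilon^{-4}\})$.*

*Proof* For $\theta>0$, the inequality $\Psi(K,n)\le\theta$ is equivalent to $n\ge\min\{\sqrt K\theta^{-2},\theta^{-4}\}$. Apply Theorem 3.3 with $\theta=\varepsilon/12$ and Theorem 3.5 with $\theta=18\varepsilon$. □

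## 4 Application to signal recovery

The recovery model of [16] seeks a common solution of the LASSO problems
$$\min_{x\in\mathbb R^N}\ \tfrac12\|H_ix-b_i\|^2+\eta_i\|x\|_1,\qquad i=1,\dots,K.\tag{4.1}$$
If $b_i=H_iu+\varepsilon_i$ and the signal $u$ has $m$ nonzero entries, then
$$\mathcal E(u)\le\max_i\big(\|H_i^t\varepsilon_i\|+\eta_i\sqrt m\big).$$
Thus the observation model naturally supplies an approximate common solution, as in Assumption 2.

In this section an *instance* consists of rational data $H_i,b_i,\eta_i$ and positive rational numbers $L\ge\max_i\|H_i\|^2$ and $D$. An algorithm sees all the data and returns a rational vector.

**Theorem 4.1** *For instances satisfying Assumption 2, a point with $\mathcal E(\hat x)\le12LD\,\Psi(K,n)$ can be computed in time polynomial in $n$ and the input length.*

*Proof* Rescale to $L=D=1$. Step 1 of Algorithm 2 applies fixed rational affine maps and soft thresholding $n$ times, so it can be performed exactly in polynomial time.

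Instead of the iteration in Step 2, solve (3.1) and (3.3) for $(x,p^+,p^-,h)$. Since the $F_i$ are affine, this is a bounded convex system of second-order cone type, with polynomial-time separation.

Take the solution above $u$ constructed in Lemma 3.1. Move each coordinate of $u$ by at most $\epsilon$, and increase each coordinate of $p^\pm$ and $h$ by an amount in $[\epsilon,2\epsilon]$. The square-root constraints persist, because $\sqrt{(p+\epsilon)(h+\epsilon)}\ge\sqrt{ph}+\epsilon$. All other upper bounds had slack at least $1/n$. Hence the system contains a cube of side $\epsilon$, with $\log(1/\epsilon)$ polynomially bounded.

The ellipsoid method [8] therefore finds a rational solution in polynomial time. The tests in Step 3 become rational after squaring, and the last estimate in the proof of Theorem 3.3 applies. □

The lower bound needs affine subspaces in which a sparse binary vector is hard to detect. We use the linear constraints and the decoding argument of [2, 9]. We apply them to biased bits, with thresholds relative to the norm at each vertex, so that the conclusion covers vectors of every norm.

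**Lemma 4.2** *Fix an integer $q\ge4$. Given a nonempty rational affine subspace $V\subset\mathbb R^d$ with $d=qm$, it is NP-hard to distinguish the following cases:*

(Y) *$V$ contains a vector $\zeta\in\{0,1\}^d$ with exactly $m$ ones;*

(N) *every vector of $V$ has at least $d/5$ entries in $S=[1/q,3/4]\cup[5/4,\infty)$.*

*Proof* Put $\tau=1/(100q)$ and $\epsilon_0=\tau^4/6400$. Let $t$ be given by Lemma 2.5, and choose $\epsilon_1$ with $\epsilon_1(16t^2/\tau^2)^2\le1/400$. For a label cover instance with these parameters, consider vectors $c_v\in\mathbb R^R$, $v\in W$, satisfying
$$\sum_ac_v(a)=1,\qquad\sum_{a\in\pi_{ev}^{-1}(j)}c_v(a)=\sum_{a\in\pi_{ev'}^{-1}(j)}c_{v'}(a)\tag{4.2}$$
for all vertices, all edges $e=\{v,v'\}$ and all $j\in[R']$. Let $V$ consist of the corresponding vectors
$$z(v,\omega)=\sum_{a:\ \omega_a=1}c_v(a),\qquad(v,\omega)\in W\times[q]^R.$$
Here $d=|W|q^R$, and the construction takes polynomial time. If (4.2) has no solution, take $V=\{\mathbf 1/q\}$ instead, which satisfies (N).

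If a labeling satisfies all edges, the standard basis vectors of its labels solve (4.2) and give (Y). Suppose now that every labeling satisfies less than an $\epsilon_0$-fraction, and fix a solution of (4.2). Each $c_v$ is nonzero. Call $v$ *peaked* if $\|c_v\|_\infty\ge\tau\|c_v\|$.

**Claim 1** *Fewer than $|W|/10$ vertices are peaked.*

Suppose otherwise. Put
$$A_v=\{a:|c_v(a)|\ge\tau\|c_v\|/2\},\qquad B_v=\{a:|c_v(a)|\ge\tau\|c_v\|/(4t)\}.$$
Then $|A_v|\le4/\tau^2$ and $|B_v|\le16t^2/\tau^2$. By (ii), $\pi_{ev}$ fails to be injective on $B_v$ for at most a $1/800$-fraction of the edges at $v$. At most $|E|/400$ edges are affected in total. By (iii), at least $|E|/400$ unaffected edges join two peaked vertices.

Take such an edge $e=\{v,v'\}$ with $\|c_v\|\ge\|c_{v'}\|$. Choose $a$ with $|c_v(a)|\ge\tau\|c_v\|$, and put $j=\pi_{ev}(a)$. The other labels in $\pi_{ev}^{-1}(j)$ lie outside $B_v$. By (i), the common value of the two sums in (4.2) has modulus at least $\frac34\tau\|c_v\|\ge\frac34\tau\|c_{v'}\|$.

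In $\pi_{ev'}^{-1}(j)$, the labels outside $B_{v'}$ contribute at most $\frac14\tau\|c_{v'}\|$ in modulus, and at most one label belongs to $B_{v'}$. That label must therefore exist and belong to $A_{v'}$.

Label each peaked vertex $v$ independently and uniformly from $A_v$. Each of the edges just considered is satisfied with probability at least $\tau^4/16$. Some labeling thus satisfies at least an $\epsilon_0$-fraction of all edges, a contradiction.

**Claim 2** *If $v$ is not peaked, then $z(v,\omega)\in S$ for at least a $0.23$-fraction of the $\omega$.*

For uniformly random $\omega$, the variable $z(v,\omega)$ is a sum of independent terms, with mean $1/q$ and variance $q^{-1}(1-q^{-1})\|c_v\|^2$. By Lemma 2.4, its distribution function is within $\tau\sqrt{4q/3}<0.006$ of the normal one with these moments.

The normal law gives mass $1/2$ to $[1/q,\infty)$, and its density decreases there. It gives at least as much mass to $[1/4,3/4]$ as to $(3/4,5/4)$. Hence it gives mass at least $1/4$ to $S$. Since $S$ has three finite endpoints, the required fraction is at least $1/4-3(0.006)>0.23$.

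As $0.9\cdot0.23>1/5$, the two claims prove (N). □

**Theorem 4.3** *Fix integers $K\ge2$ and $n\ge1$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm returns, on every instance of (4.1) satisfying Assumption 2, a point with*
$$\mathcal E(\hat x)\le\tfrac1{160}LD\,\Psi(K,n).$$
*This holds even when all the $\eta_i$ are equal.*

*Proof* Take $\ell$ as in (3.5), and let $V\subset\mathbb R^d$ be an input of Lemma 4.2 with $q=4\ell$, so that $d=4\ell m$. Put
$$\eta=\frac1{\lfloor\sqrt n\rfloor+1},\qquad L=3,\qquad D=\lceil\sqrt{2m}\rceil.$$
Then $1/(2\sqrt n)\le\eta\le\min\{1/2,1/\sqrt n\}$, $\ell\eta\le1$ and $D\le2\sqrt m$. For $x=(y_1,\dots,y_{\ell^2},z)\in(\mathbb R^d)^{\ell^2+1}$ define
$$\begin{aligned}g_0(x)&=\tfrac12\sum_{i=1}^{\ell^2}\|y_i-\eta P_Vz\|^2+\tfrac12\|\eta x-\mathbf 1\|^2,\\ g_i(x)&=\tfrac12\|y_i-2\eta P_Vz\|^2+\tfrac12\|\eta x-\mathbf 1+\chi_i\|^2\qquad(1\le i\le\ell^2),\end{aligned}$$
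where $\chi_i$ indicates the block $y_i$.

The affine map $P_V$ is rational and computable in polynomial time. Hence $g_i(x)=\frac12\|H_ix-b_i\|^2$ for rational data of polynomial size, with
$$\|H_0\|^2\le1+\ell^2\eta^2+\eta^2\le L,\qquad\|H_i\|^2\le1+5\eta^2\le L\quad(i\ge1).$$
We take $F_i=\nabla g_i$ and set all regularization parameters equal to $\eta$.

**Claim 1** *In case (Y), Assumption 2 holds.*

Put $u=(\eta\zeta,\dots,\eta\zeta,\zeta)$. Then $u\ge0$ and $\|u\|^2=(1+\ell^2\eta^2)m\le D^2$. We have $\eta\mathbf 1\in G_0u$ and $F_0u+\eta\mathbf 1=\eta^2u$.

For $i\ge1$, let $w\in G_iu$ equal $\eta\zeta$ on block $i$ and $\eta$ in every other coordinate. If $P_0$ denotes the linear part of $P_V$, then
$$F_iu+w=\eta^2u+(0,\dots,0,2\eta^2P_0\zeta).$$
Therefore $\mathcal E(u)\le3\eta^2D\le LD/n$.

**Claim 2** *In case (N), every $x$ satisfies $\mathcal E(x)>LD\,\Psi(K,n)/160$.*

Put $\tilde z=P_Vz$ and $J=\{j:\tilde z_j\in S\}$, so that $|J|\ge4\ell m/5$. At the $j$th coordinate of block $i$,
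$$(F_0x)_{ij}=(1+\eta^2)y_{ij}-\eta\tilde z_j-\eta,\qquad(F_ix)_{ij}=(1+\eta^2)y_{ij}-2\eta\tilde z_j .$$
Let $r^i$ be the shortest vector in $(F_i+G_i)x$, and let $j\in J$.

*Case a.* If $y_{ij}\le0$, then $r^0_{ij}\le-\eta\tilde z_j\le-\eta/(4\ell)$.

*Case b.* If $y_{ij}>0$, both subgradients equal $\eta$ at this coordinate. Thus $|r^i_{ij}-r^0_{ij}|=\eta|1-\tilde z_j|\ge\eta/4$.

In either case $\ell|r^0_{ij}|+|r^i_{ij}|\ge\eta/4$. Taking the Euclidean norm over $1\le i\le\ell^2$ and $j\in J$, we obtain
$$2\ell\,\mathcal E(x)\ge\ell\|r^0\|+\Big(\sum_{i=1}^{\ell^2}\|r^i\|^2\Big)^{1/2}\ge\frac\eta4\,\ell\sqrt{\frac{4\ell m}5}.$$
By (3.5) and the bounds on $\eta$ and $D$,
$$\mathcal E(x)\ge\eta\sqrt{\frac{\ell m}{80}}\ge\frac{LD\,\Psi(K,n)}{12\sqrt{160}}>\frac{LD\,\Psi(K,n)}{160}.$$
This proves the claim.

Suppose that an algorithm as in the theorem exists. Run it on this instance for its polynomial time bound, and accept if it returns $\hat x$ with $\mathcal E(\hat x)^2<\eta^2\ell m/80$. This test uses only coordinatewise rational computations. By Claim 1 and the last display we accept in case (Y), and by the same display we reject in case (N). Lemma 4.2 now gives $\mathrm P=\mathrm{NP}$. □

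Appending zero rows and columns affects neither claim. The hard filters can therefore be given a common size $M\times N$ with $M<N$, as in [16].

## 5 Discussion

Write $\delta=LD/n$; other values $0<\delta\le LD$ follow by rounding $LD/\delta$. For fixed $K\ge2$ and fixed relative noise level, Theorems 4.1 and 4.3 show that, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time guarantee for (4.1) has order
$$K^{1/4}(LD\delta)^{1/2}\quad\text{if }K\le LD/\delta,\qquad(LD)^{3/4}\delta^{1/4}\quad\text{if }K\ge LD/\delta,$$
although a point with error at most $\delta$ exists. In the first range, pruned PITTA is within an absolute factor of the best accuracy. When an exact common solution exists, Theorem 3.5 limits every choice of inertia, viscosity, step sizes and final processing.

These are worst-case statements about the backward error (1.3). They do not concern the mean-squared error for the Gaussian filters tested in [16]. The mappings in Theorem 3.5 are not required to be gradients, so that theorem does not determine the number of rounds for (4.1) itself. We also leave open whether Theorem 3.3 holds for mappings that are only monotone and Lipschitz continuous.
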